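# A Square-Root Law for the Convergence Radius of Aishima's Algorithm for Inverse Eigenvalue Problems with Multiple Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aishima's algorithm solves inverse symmetric eigenvalue problems with arbitrary multiplicities by refining an approximate eigenvector matrix. Its known radius of quadratic convergence is at most $1/(9n\kappa(1+\alpha))$. Here $n$ is the dimension, $\kappa$ is the width of the prescribed spectrum divided by its smallest nonzero gap, and $\alpha$ is a condition number of the Jacobian at the nearest exact eigenvector matrix. We keep the algorithm and its standing assumptions: a solution exists, the prescribed eigenvalues are not all equal, and this Jacobian is nonsingular. We prove quadratic convergence within the radius $1/(8(1+\mu)\sqrt{1+\kappa})$ in the spectral norm, where $\mu\le\alpha$ is another condition number of the same Jacobian. For every such spectrum and every $\mu\ge2$, this radius is optimal within a factor of $40$ in the worst case over the coefficient matrices.

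## 1 Introduction

Consider an affine family of real symmetric $n\times n$ matrices

$$A(\boldsymbol c)=A_0+B(\boldsymbol c),\qquad B(\boldsymbol c)=c_1A_1+\cdots+c_nA_n, \tag{1}$$

and target values $\lambda_1^*\le\cdots\le\lambda_n^*$, which may be repeated. The inverse eigenvalue problem asks for $\boldsymbol c^*\in\mathbb R^n$ such that $A(\boldsymbol c^*)$ is similar to $\Lambda^*=\operatorname{diag}(\lambda_1^*,\dots,\lambda_n^*)$; see [6, 8] for applications. We fix a solution $\boldsymbol c^*$, assume that the targets are not all equal, and put

$$\delta:=\min_{\lambda_i^*\ne\lambda_j^*}|\lambda_i^*-\lambda_j^*|,\qquad \kappa:=\frac{\lambda_n^*-\lambda_1^*}{\delta}\ge1. \tag{2}$$

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the maximum norm of a vector, $\operatorname{dg}(M)$ for the vector of diagonal entries of $M$, and $\boldsymbol e_i$ for the $i$th coordinate vector.

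The local theory of Newton-type and Cayley transform methods for this problem was developed by Friedland, Nocedal, and Overton [8]. Repeated targets cause difficulty because neither the eigenvectors nor the Jacobian at the solution is unique. Sun and Sun [18] handled this through strong semismoothness, and Shen, Li, Jin, and Yao [15, 16, 17] analyzed several quadratically convergent methods in that setting. More recent work obtains cubic root-convergence from two-step iterations, for this problem [21] and for related ones [7, 13].

Our subject is the algorithm that Aishima introduced in [1] and extended to multiple eigenvalues in [2]. Each step needs only matrix products and one linear system. Let $F^{(k)}$ be the error of the $k$th approximate eigenvector matrix relative to the nearest exact one. The main theorem of [2] gives quadratic convergence if

$$\|F^{(0)}\|\le\frac{\delta}{18n\|\Lambda^*\|(1+\alpha)}, \tag{3}$$

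where $\alpha<\infty$ measures the conditioning of the Jacobian at the exact eigenvector matrix nearest to the initial one. The right-hand side is at most $1/(9n\kappa(1+\alpha))$.

We replace (3), for the same algorithm, by

$$\|F^{(0)}\|\le\frac{1}{8(1+\mu_0)\sqrt{1+\kappa}}, \tag{4}$$

where $\mu_0\le\alpha$ is a condition number of the same Jacobian (Theorem 1). Thus the explicit factor $n$ disappears, and the gap enters only through its square root. Two further results show that (4) has the correct order.

* For every nonconstant list of targets and every $\mu_0\ge2$, there is a problem on which the algorithm fails within $40$ times the radius (4) (Theorem 2).
* On every problem with $\sqrt{1+\kappa}\ge13(1+\mu_0)^2$, it fails within distance $5/\sqrt{1+\kappa}$ (Theorem 3).

In both cases the failure occurs on an open set of initial matrices.

Under (4), the first step can increase $\|F^{(k)}\|$ by a factor of order $\sqrt\kappa$. No argument based on contraction in the spectral norm can therefore reach this radius. We use instead a norm that interpolates between the error and the residual.

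Section 2 recalls the algorithm and derives an exact equation for its error. Section 3 proves convergence, and Section 4 compares the result with earlier ones. Section 5 establishes sharpness, and Section 6 concludes.

## 2 The algorithm and its error equation

For $X=[\boldsymbol x_1,\dots,\boldsymbol x_n]\in\mathbb R^{n\times n}$, the Jacobian $J(X)$ has entries $[J(X)]_{ij}=\boldsymbol x_i^{\mathrm T}A_j\boldsymbol x_i$. Equivalently, $J(X)\boldsymbol d=\operatorname{dg}(X^{\mathrm T}B(\boldsymbol d)X)$. Define

$$\mu(X):=\max_{\boldsymbol d\ne\boldsymbol 0}\frac{\|B(\boldsymbol d)\|}{\|J(X)\boldsymbol d\|_\infty} \tag{5}$$

if $J(X)$ is nonsingular, and $\mu(X):=\infty$ otherwise. For orthogonal $X$ we have $\mu(X)\ge1$.

**Algorithm 1** (Aishima [2]). Given $X^{(0)}\in\mathbb R^{n\times n}$, repeat the following for $k=0,1,\dots$, with $X=X^{(k)}$.

1. Form $R=X^{\mathrm T}X$.
2. Solve $J(X)\boldsymbol c^{(k+1)}=\operatorname{dg}(R\Lambda^*-X^{\mathrm T}A_0X)$.
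3. Form $S=X^{\mathrm T}A(\boldsymbol c^{(k+1)})X$.
4. Set $[\widetilde F]_{ij}=[R-I]_{ij}/2$ if $\lambda_i^*=\lambda_j^*$, and $[\widetilde F]_{ij}=[S-R\Lambda^*]_{ij}/(\lambda_i^*-\lambda_j^*)$ otherwise.
5. Set $X^{(k+1)}=X(I-\widetilde F)$.

The algorithm *breaks down* if some $J(X^{(k)})$ is singular.

Call a matrix *block diagonal* if it commutes with $\Lambda^*$. Let $\mathcal PM$ be the block diagonal part of $M$, obtained by setting the entries with $\lambda_i^*\ne\lambda_j^*$ to zero. Define also

$$\mathcal DM:=\frac{\Lambda^*M-M\Lambda^*}{\delta},\qquad
[\mathcal D^\dagger M]_{ij}:=\begin{cases}\dfrac{\delta\,[M]_{ij}}{\lambda_i^*-\lambda_j^*}&(\lambda_i^*\ne\lambda_j^*),\\[2mm]0&(\lambda_i^*=\lambda_j^*).\end{cases}$$

These maps satisfy

$$\mathcal D^\dagger\mathcal DM=\mathcal D\mathcal D^\dagger M=M-\mathcal PM,\qquad \mathcal P\mathcal D=\mathcal D\mathcal P=\mathcal P\mathcal D^\dagger=0, \tag{6}$$

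$$\mathcal D(MN)=(\mathcal DM)N+M\,\mathcal DN,\qquad \mathcal D(M^{\mathrm T})=-(\mathcal DM)^{\mathrm T}, \tag{7}$$

$$\|\mathcal PM\|\le\|M\|,\qquad\|\mathcal DM\|\le\kappa\|M\|. \tag{8}$$

The last bound follows by shifting $\Lambda^*$ by the midpoint of its spectrum.

Let $\mathcal Y$ be the set of orthogonal matrices $Y$ with $Y^{\mathrm T}A(\boldsymbol c^*)Y=\Lambda^*$. Its elements differ by block diagonal orthogonal factors on the right. Following [2, 14], choose $Y^{(k)}\in\mathcal Y$ nearest to $X^{(k)}$ in the Frobenius norm, and write

$$X^{(k)}=Y^{(k)}(I+F^{(k)}).$$

The solution of the orthogonal Procrustes problem [9, §6.4.1], applied to each block, gives the following criterion. A matrix $Y\in\mathcal Y$ is nearest to $X$ if and only if $\mathcal P(Y^{\mathrm T}X)$ is symmetric positive semidefinite. It is the only nearest element if $\mathcal P(Y^{\mathrm T}X)$ is symmetric positive definite. In particular, $\mathcal PF^{(k)}$ is symmetric.

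The error after one step is expressed through the bilinear map

$$\mathcal T(M,N):=\tfrac12\mathcal P(M^{\mathrm T}N)+\mathcal D^\dagger(M^{\mathrm T}\mathcal DN). \tag{9}$$

**Lemma 1.** *Let $X=Y(I+F)$, where $Y\in\mathcal Y$, $\mathcal PF$ is symmetric, and $J(X)$ is nonsingular. Let one step from $X$ produce $\boldsymbol c^+$, $\widetilde F$, and $X^+$. Put $\boldsymbol d=\boldsymbol c^+-\boldsymbol c^*$ and $W=X^{\mathrm T}B(\boldsymbol d)X/\delta$. Then*

$$J(X)\boldsymbol d=-\delta\operatorname{dg}(F^{\mathrm T}\mathcal DF), \tag{10}$$

$$\widetilde F=F+H,\qquad H:=\mathcal T(F,F)+\mathcal D^\dagger W, \tag{11}$$

$$X^+=Y(I-H-F^2-FH). \tag{12}$$

*Proof.* Since $R=(I+F)^{\mathrm T}(I+F)$ and $S=(I+F)^{\mathrm T}\Lambda^*(I+F)+\delta W$, we have

$$S-R\Lambda^*=\delta\,(\mathcal DF+F^{\mathrm T}\mathcal DF+W).$$

Step 2 makes the diagonal of this matrix vanish, which gives (10). Step 4 reads

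$$\widetilde F=\tfrac12\mathcal P(F+F^{\mathrm T}+F^{\mathrm T}F)+\mathcal D^\dagger(\mathcal DF+F^{\mathrm T}\mathcal DF+W).$$

By (6) and the symmetry of $\mathcal PF$, this is (11). Expanding $Y(I+F)(I-F-H)$ gives (12). □

## 3 Convergence analysis

We begin with a known bound for $\mathcal D^\dagger$, obtained by the Fourier method of Bhatia, Davis, and McIntosh [5].

**Lemma 2.** *For every $M$, $\|\mathcal D^\dagger M\|\le\frac\pi2\|M\|$.*

*Proof.* By a theorem of Sz.-Nagy [19] (see [4, §VII.2]), the infimum of $\|\phi\|_{L^1}$ over all $\phi\in L^1(\mathbb R)$ satisfying

$$\int_{\mathbb R}\phi(t)e^{-\mathrm ist}\,dt=\frac1s\qquad(|s|\ge1)$$

equals $\pi/2$. Replacing $\phi$ by its odd part preserves this condition, does not increase the norm, and makes the integral vanish at $s=0$. Comparing entries then gives

$$\mathcal D^\dagger M=\int_{\mathbb R}\phi(t)\,e^{-\mathrm it\Lambda^*/\delta}Me^{\mathrm it\Lambda^*/\delta}\,dt.$$

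The exponentials are unitary, so the bound follows. □

If $X=Y(I+F)$ with $Y\in\mathcal Y$, then

$$A(\boldsymbol c^*)X-X\Lambda^*=\delta\,Y\mathcal DF. \tag{13}$$

Thus $\|\mathcal DF\|$ is the residual divided by the gap. The critical term $F^{\mathrm T}\mathcal DF$ in Lemma 1 contains one error factor and one residual factor, which suggests using their geometric mean. Define

$$w(M):=\sqrt{\|M\|\,(\|M\|+\|\mathcal DM\|)},\qquad
\|M\|_\Lambda:=\inf\Big\{\sum_\ell w(M_\ell):M=\sum_\ell M_\ell\Big\}, \tag{14}$$

where the infimum runs over finite decompositions. This is the $J$-method of real interpolation with parameters $(1/2,1)$ [3]. Related matrix algebras, with smoothness measured by a commutator, appear in [10, 11]. We prove the properties that we need directly.

**Lemma 3.** *The function $\|\cdot\|_\Lambda$ is a submultiplicative norm, and*

$$\|M\|\le\|M\|_\Lambda\le w(M)\le\sqrt{1+\kappa}\,\|M\|,\qquad \|\mathcal D^\dagger M\|_\Lambda\le2.37\,\|M\|. \tag{15}$$

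*On block diagonal matrices it equals the spectral norm.*

*Proof.* Homogeneity and the triangle inequality follow from the definition. For any decomposition, $\|M\|\le\sum_\ell\|M_\ell\|\le\sum_\ell w(M_\ell)$. Together with (8), this proves the chain of inequalities in (15). If $M$ is block diagonal, then $w(M)=\|M\|$.

Let $\|M\|=\|N\|=1$. By (7),

$$w(MN)^2\le1+\|\mathcal DM\|+\|\mathcal DN\|\le w(M)^2w(N)^2.$$

By homogeneity, $w(MN)\le w(M)w(N)$ for all $M,N$. Applying this to each pair of terms in two decompositions proves submultiplicativity.

Finally, $\|\mathcal D\mathcal D^\dagger M\|\le2\|M\|$ by (6) and (8). Lemma 2 therefore gives

$$w(\mathcal D^\dagger M)\le\sqrt{\tfrac\pi2\left(\tfrac\pi2+2\right)}\,\|M\|\le2.37\,\|M\|.\qquad\square$$

The next lemma is the main estimate. Its constants involve neither $n$ nor $\kappa$. The proof moves $\mathcal D$ onto the factor on which it is relatively smaller, as one does by integration by parts in estimates for Young's integral [22].

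**Lemma 4.** *For all $M$ and $N$,*

$$\|\operatorname{dg}(M^{\mathrm T}\mathcal DN)\|_\infty\le\|M\|_\Lambda\|N\|_\Lambda,\qquad
\|\mathcal T(M,N)\|_\Lambda\le3.4\,\|M\|_\Lambda\|N\|_\Lambda.$$

*Proof.* By bilinearity and (14), it suffices to prove both bounds with $w(M)w(N)$ in place of $\|M\|_\Lambda\|N\|_\Lambda$. Normalize $\|M\|=\|N\|=1$, and put $a=\|\mathcal DM\|$ and $b=\|\mathcal DN\|$. Then

$$1+\min(a,b)\le\sqrt{(1+a)(1+b)}=w(M)w(N). \tag{16}$$

By (7),

$$M^{\mathrm T}\mathcal DN=\mathcal D(M^{\mathrm T}N)+(\mathcal DM)^{\mathrm T}N. \tag{17}$$

The first term on the right has zero diagonal. Hence $\|\operatorname{dg}(M^{\mathrm T}\mathcal DN)\|_\infty\le\min(a,b)$, which proves the first bound.

If $b\le a$, then (9) and Lemma 3 give $\|\mathcal T(M,N)\|_\Lambda\le\frac12+2.37b$. If $a<b$, we use (17) and (6) to write

$$\mathcal T(M,N)=M^{\mathrm T}N-\tfrac12\mathcal P(M^{\mathrm T}N)+\mathcal D^\dagger\big((\mathcal DM)^{\mathrm T}N\big).$$

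Since $w(M^{\mathrm T})=w(M)$, this gives $\|\mathcal T(M,N)\|_\Lambda\le w(M)w(N)+\frac12+2.37a$. In both cases, (16) bounds the result by $3.37\,w(M)w(N)$. □

We also need to control the Jacobian near an orthogonal matrix.

**Lemma 5.** *Let $Y=[\boldsymbol y_1,\dots,\boldsymbol y_n]$ be orthogonal, suppose that $\|\boldsymbol x_i-\boldsymbol y_i\|\le r$ for all $i$, and put $\eta=r(2+r)$. Then, for every $M$,*

$$\big|[X^{\mathrm T}MX-Y^{\mathrm T}MY]_{ij}\big|\le\eta\|M\|\qquad(1\le i,j\le n). \tag{18}$$

*If $\mu(Y)<\infty$ and $\eta\mu(Y)<1$, then $\mu(X)\le\mu(Y)/(1-\eta\mu(Y))$.*

*Proof.* Substituting $\boldsymbol x_i=\boldsymbol y_i+(\boldsymbol x_i-\boldsymbol y_i)$ gives (18). With $M=B(\boldsymbol d)$, it follows that

$$\|J(X)\boldsymbol d\|_\infty\ge\|J(Y)\boldsymbol d\|_\infty-\eta\|B(\boldsymbol d)\|\ge(1-\eta\mu(Y))\|J(Y)\boldsymbol d\|_\infty.$$

Thus $J(X)$ is nonsingular, and the bound follows from (5). □

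We can now estimate a full step, including the change of the nearest eigenvector matrix.

**Lemma 6.** *In the setting of Lemma 1, suppose that, for some $\mu_0\ge1$,*

$$\mu(X)\le\tfrac43\mu_0,\qquad\varepsilon:=\|F\|_\Lambda\le\frac1{8(1+\mu_0)}.$$

*Then $X^+$ has a unique nearest element $Y^+\in\mathcal Y$. Writing $X^+=Y^+(I+F^+)$, we have*

$$\|B(\boldsymbol d)\|\le\tfrac43\mu_0\delta\varepsilon^2,\qquad\|Y^+-Y\|\le\tfrac32\varepsilon^2, \tag{19}$$

$$\|F^+\|_\Lambda\le5(1+\mu_0)\varepsilon^2,\qquad\|F^+\|\le4\kappa(1+\mu_0)\|F\|^2. \tag{20}$$

*Proof.* The first bound in (19) follows from (5), (10), and Lemma 4. Since $\varepsilon\le1/16$, we have $\|X\|\le17/16$. Therefore

$$\|W\|\le1.51\,\mu_0\,\|\operatorname{dg}(F^{\mathrm T}\mathcal DF)\|_\infty\le1.51\,\mu_0\varepsilon^2. \tag{21}$$

Put $K=F^2+FH$. Lemmas 3 and 4 give

$$\|H\|_\Lambda\le(3.4+3.6\mu_0)\varepsilon^2\le0.45\,\varepsilon,\qquad\|K\|_\Lambda\le1.45\,\varepsilon^2. \tag{22}$$

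By (12) and (6),

$$\mathcal P(Y^{\mathrm T}X^+)=I+N,\qquad N:=-\tfrac12\mathcal P(F^{\mathrm T}F)-\mathcal PK.$$

Thus $\|N\|\le2\varepsilon^2\le1/128$ and $\|N-N^{\mathrm T}\|\le2\|K\|$. Take the polar decomposition $I+N=UV$, with $U$ orthogonal and $V$ symmetric positive definite. Both factors are block diagonal, and $\|V-I\|\le\|N\|$. Since $\mathcal P((YU)^{\mathrm T}X^+)=V$, the unique nearest element is $Y^+=YU$.

We estimate $Z:=U-I$ through a Sylvester identity, a standard device for polar factors (cf. [12]). Adding $ZV=I+N-V$ and $(I+N)^{\mathrm T}Z=V-(I+N)^{\mathrm T}$ yields

$$2Z=N-N^{\mathrm T}-Z(V-I)-N^{\mathrm T}Z.$$

Hence $\|Z\|\le\|K\|/(1-\|N\|)\le1.01\|K\|$. With (22), this proves the second bound in (19).

Now $F^+=Z^{\mathrm T}-U^{\mathrm T}(H+K)$, where $U$ and $Z$ are block diagonal. Consequently,

$$\|F^+\|_\Lambda\le\|H\|_\Lambda+2.01\|K\|_\Lambda,\qquad\|F^+\|\le\|H\|+2.01\|K\|. \tag{23}$$

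Using (22) and $\mu_0\ge1$, we obtain

$$\|F^+\|_\Lambda\le(6.32+3.6\mu_0)\varepsilon^2\le5(1+\mu_0)\varepsilon^2.$$

For the spectral norm, put $f=\|F\|\le1/16$. Then $\|F^{\mathrm T}\mathcal DF\|\le\kappa f^2$ by (8). Lemma 2 and the first inequality in (21) give

$$\|H\|\le\tfrac12f^2+\tfrac\pi2(1+1.51\mu_0)\kappa f^2\le(2.1+2.4\mu_0)\kappa f^2.$$

Since $\|K\|\le f^2+\|H\|/16$, (23) implies

$$\|F^+\|\le2.01f^2+1.13\|H\|\le(4.4+2.8\mu_0)\kappa f^2\le4\kappa(1+\mu_0)f^2.\qquad\square$$

Iterating this lemma gives the main result.

**Theorem 1.** *Let $\boldsymbol c^*$ be a solution for targets that are not all equal, with arbitrary multiplicities. Suppose that $\mu_0:=\mu(Y^{(0)})<\infty$ and that*

$$\|F^{(0)}\|\le\frac1{8(1+\mu_0)\sqrt{1+\kappa}},$$

*or, more generally, that*

$$\|F^{(0)}\|_\Lambda\le\frac1{8(1+\mu_0)}. \tag{24}$$

*Then Algorithm 1 does not break down, and for all $k\ge0$,*

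$$\|F^{(k+1)}\|_\Lambda\le5(1+\mu_0)\|F^{(k)}\|_\Lambda^2,\qquad
\|F^{(k)}\|\le\|F^{(k)}\|_\Lambda\le\frac{(5/8)^{2^k}}{5(1+\mu_0)}, \tag{25}$$

$$\|F^{(k+1)}\|\le4\kappa(1+\mu_0)\|F^{(k)}\|^2, \tag{26}$$

$$\|A(\boldsymbol c^{(k+1)})-A(\boldsymbol c^*)\|\le\tfrac43\mu_0\delta\,\|F^{(k)}\|_\Lambda^2. \tag{27}$$

*Moreover, $\boldsymbol c^{(k)}\to\boldsymbol c^*$, and there is $Y^{(\infty)}\in\mathcal Y$ such that $\|X^{(k)}-Y^{(\infty)}\|\le\frac54\|F^{(k)}\|_\Lambda$ for all $k$.*

*Proof.* By (15), the first hypothesis implies (24). Put $\varepsilon_k=\|F^{(k)}\|_\Lambda$. We show by induction that $X^{(k)}$ is defined and

$$\varepsilon_k+\|Y^{(k)}-Y^{(0)}\|\le\varepsilon_0. \tag{28}$$

This holds for $k=0$. If it holds for $k$, then $\|X^{(k)}-Y^{(0)}\|\le\varepsilon_0$. By (24),

$$\mu_0\varepsilon_0(2+\varepsilon_0)\le\left(\tfrac18-\varepsilon_0\right)(2+\varepsilon_0)\le\tfrac14.$$

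Lemma 5 gives $\mu(X^{(k)})\le\frac43\mu_0$. The next step is therefore defined, and Lemma 6 yields

$$\varepsilon_{k+1}\le5(1+\mu_0)\varepsilon_k^2\le\tfrac58\varepsilon_k,\qquad
\|Y^{(k+1)}-Y^{(k)}\|\le\tfrac32\varepsilon_k^2\le\tfrac3{32}\varepsilon_k.$$

Since $\frac58+\frac3{32}<1$, (28) holds for $k+1$.

Lemma 6 now applies at every step. It gives (26), (27), and the first bound in (25). The second bound in (25) follows from $5(1+\mu_0)\varepsilon_0\le5/8$. The map $B$ is injective because $J(Y^{(0)})$ is nonsingular, so (27) implies $\boldsymbol c^{(k)}\to\boldsymbol c^*$. Finally,

$$\sum_{j\ge k}\|Y^{(j+1)}-Y^{(j)}\|\le\tfrac3{32}\cdot\tfrac83\,\varepsilon_k=\tfrac14\varepsilon_k.$$

Thus $Y^{(k)}$ converges in the closed set $\mathcal Y$, and the last assertion follows. □

Condition (24) is especially useful when the residual is small. This happens for the customary initial matrix, obtained by diagonalizing $A(\boldsymbol c^{(0)})$, and then $\kappa$ drops out altogether.

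**Corollary 1.** *Let the columns of $X^{(0)}$ be orthonormal eigenvectors of $A(\boldsymbol c^{(0)})$, in ascending order of the eigenvalues. If $\mu_0:=\mu(Y^{(0)})<\infty$ and*

$$\|A(\boldsymbol c^{(0)})-A(\boldsymbol c^*)\|\le\frac{\delta}{40(1+\mu_0)},$$

*then the conclusions of Theorem 1 hold.*

*Proof.* Write $F=F^{(0)}$ and $\eta=\|A(\boldsymbol c^{(0)})-A(\boldsymbol c^*)\|/\delta\le1/80$. By Weyl's inequality, the ordered eigenvalues of $A(\boldsymbol c^{(0)})$ are within $\delta\eta$ of the targets. Hence (13) gives $\|\mathcal DF\|\le2\eta$. By Lemmas 2 and 3, the matrix $Q:=F-\mathcal PF=\mathcal D^\dagger\mathcal DF$ satisfies $\|Q\|\le\pi\eta$ and $\|Q\|_\Lambda\le4.74\eta$.

The matrix $V:=I+\mathcal PF$ is symmetric positive semidefinite, and $V+Q$ is orthogonal. Applying $\mathcal P$ to $(V+Q)^{\mathrm T}(V+Q)=I$ gives $I-V^2=\mathcal P(Q^{\mathrm T}Q)$. The eigenvalues of $V$ therefore lie in $[0,1]$, and

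$$\|\mathcal PF\|=\|I-V\|\le\|I-V^2\|\le\pi^2\eta^2.$$

Thus $\|F\|_\Lambda\le4.74\eta+\pi^2\eta^2\le5\eta$, which implies (24). □

When targets are repeated, $Y^{(0)}$ and hence $\mu_0$ depend on the initial guess, just as $\alpha$ does in [2].

## 4 Comparison with previous work

The closest result is [2, Theorem 1], from which we take the idea of measuring the error from the nearest element of $\mathcal Y$. That theorem imposes its hypothesis at an arbitrary step. Since Algorithm 1 depends only on the current matrix, we may number that step $0$. The constant in (3) is

$$\alpha=\sqrt n\,\|J(Y^{(0)})^{-1}\|\Big(\sum_{j=1}^n\|A_j\|^2\Big)^{1/2}.$$

The Cauchy–Schwarz inequality gives $\|B(\boldsymbol d)\|\le\alpha\|J(Y^{(0)})\boldsymbol d\|_\infty$, so $\mu_0\le\alpha$. Also, $\kappa\delta\le2\|\Lambda^*\|$. The radius (4) therefore exceeds the radius (3) by a factor of at least

$$\frac{9n\kappa(1+\alpha)}{8\sqrt{1+\kappa}\,(1+\mu_0)}\ge\frac34\,n\sqrt\kappa\;\frac{1+\alpha}{1+\mu_0}>1.$$

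Both conclusions of [2, Theorem 1] are strengthened as well. The first is geometric decay of $\|F^{(k)}\|$ with ratio $0.469\ldots$. Under (3), inequality (26) gives the ratio $4/(9n)\le2/9$. The second is a bound on $\limsup_k\|F^{(k+1)}\|/\|F^{(k)}\|^2$ by a constant larger than $3n\kappa(1+\alpha)$. The constant in (26) is smaller, and it is valid at every step.

For an illustration, let $n\ge4$ be even, $A_j=\boldsymbol e_j\boldsymbol e_j^{\mathrm T}$ for $j\ge1$, and

$$\Lambda^*=\operatorname{diag}(1,1,2,2,\dots,n/2,n/2).$$

Suppose that $[Y^{(0)}]_{ii}^2\ge3/4$ for all $i$. Then $J(Y^{(0)})$ is doubly stochastic with diagonal entries at least $3/4$, and $\|B(\boldsymbol d)\|=\|\boldsymbol d\|_\infty$. Hence $\mu_0\le2$, while $\alpha\ge n$. The radius (3) is less than $1/(9n^3)$, whereas the radius (4) exceeds $1/(17\sqrt n)$.

Other analyses for repeated targets, such as [15, 18], assume that all relative generalized Jacobians at the solution are nonsingular. Like [2], we need nonsingularity at only one element of $\mathcal Y$. The two-step methods of [7, 13, 21] attain a higher order by changing the iteration, while our result concerns the radius for Algorithm 1 itself. We know of no earlier enlargement of (3).

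For the related forward refinement method of Ogita and Aishima [14], the recent paper [20, Theorem 1] records a sufficient condition for a matrix $A$ with simple eigenvalues. It requires an error below $\min\{\delta/(10\sqrt n\|A\|),1/100\}$, which is again linear in the gap and depends on $n$. A square root of the gap does occur in [20, (35)]. There it describes the accuracy needed for one step to meet a given tolerance, and the linear condition is still assumed.

## 5 Sharpness of the radius

We say that Algorithm 1 *fails near* $X^{(0)}$ if, for every initial matrix in some neighborhood of $X^{(0)}$, it either breaks down or produces iterates whose norms tend to infinity. The following criterion has the same threshold as for the Newton–Schulz iteration.

**Lemma 7.** *If some iterate is defined and satisfies $\|X^{(k)}\|>\sqrt5$, then Algorithm 1 fails near $X^{(0)}$.*

*Proof.* Step 4 implies $\widetilde F+\widetilde F^{\mathrm T}=R-I$. Let $\boldsymbol u,\boldsymbol v$ be unit left and right singular vectors of $X$ for $\sigma=\|X\|$. If the step from $X$ is defined, then

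$$\boldsymbol u^{\mathrm T}X^+\boldsymbol v=\sigma(1-\boldsymbol v^{\mathrm T}\widetilde F\boldsymbol v)=\sigma\,\frac{3-\sigma^2}{2}.$$

Once $\sigma>\sqrt5$, the norms therefore grow at least geometrically unless a breakdown occurs. The set of initial matrices for which $X^{(k)}$ is defined is open, and $X^{(k)}$ is continuous on it. Hence the hypothesis persists in a neighborhood of $X^{(0)}$. □

We normalize the targets for the two proofs below. The iterates, $\kappa$, and $\mu$ are unchanged if we apply $M\mapsto aM+bI$, with $a\ne0$, to both $A(\boldsymbol c)$ and $\Lambda^*$. We may also renumber the targets together with the columns of the iterates. Dropping the ascending order, we can thus assume

$$\delta=1,\qquad\lambda_1^*=0,\qquad\lambda_2^*=-1. \tag{29}$$

Suppose that there are at least three distinct targets. The two parts of the spectral interval outside the closest pair have total length $\kappa-1$. We orient the axis so that the longer part lies on the right, and assign index $3$ to its endpoint. In addition to (29), we then have

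$$\lambda_3^*=L\ge1,\qquad1+\kappa\le2(L+1)\le4L. \tag{30}$$

The first theorem shows that the joint dependence of (4) on $\mu_0$ and $\kappa$ is optimal, whatever the targets are.

**Theorem 2.** *Let any targets that are not all equal be given, and let $\mu_0\ge2$. There are symmetric matrices $A_0,\dots,A_n$, a solution $\boldsymbol c^*$, and a matrix $X^{(0)}$ such that*

$$\mu(Y^{(0)})=\mu_0,\qquad\|F^{(0)}\|<\frac5{(1+\mu_0)\sqrt{1+\kappa}},$$

*and Algorithm 1 fails near $X^{(0)}$.*

*Proof.* Put $m=\frac12\sqrt{\mu_0^2-1}$. Since $\mu_0\ge2$,

$$m\ge\frac{1+\mu_0}{2\sqrt3}\ge\frac{\sqrt3}2. \tag{31}$$

Take $A_0=\Lambda^*$, $\boldsymbol c^*=\boldsymbol 0$, and

$$A_1=\boldsymbol e_1\boldsymbol e_1^{\mathrm T}+\boldsymbol e_2\boldsymbol e_2^{\mathrm T},\qquad
A_2=\boldsymbol e_1\boldsymbol e_2^{\mathrm T}+\boldsymbol e_2\boldsymbol e_1^{\mathrm T}+\tfrac1m\boldsymbol e_2\boldsymbol e_2^{\mathrm T},\qquad
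A_j=\boldsymbol e_j\boldsymbol e_j^{\mathrm T}\quad(j\ge3).$$

Then $J(I)\boldsymbol d=(u,v,d_3,\dots,d_n)^{\mathrm T}$, where $u=d_1$ and $v=d_1+d_2/m$. The leading $2\times2$ block of $B(\boldsymbol d)$ has norm

$$\tfrac12|u+v|+\tfrac12\mu_0|u-v|\le\mu_0\max(|u|,|v|),$$

with equality for $u=-v$. Hence $\mu(I)=\mu_0$.

Assume first that there are at least three distinct targets. Take $X^{(0)}=I+\varepsilon\boldsymbol e_3\boldsymbol e_1^{\mathrm T}$ with $\varepsilon>0$, so that $Y^{(0)}=I$ and $F=F^{(0)}=\varepsilon\boldsymbol e_3\boldsymbol e_1^{\mathrm T}$. We have $F^{\mathrm T}\mathcal DF=\varepsilon^2L\boldsymbol e_1\boldsymbol e_1^{\mathrm T}$, and $J(X^{(0)})$ is nonsingular. Lemma 1 gives

$$\boldsymbol d=(-\varepsilon^2L,\,t,\,0,\dots,0)^{\mathrm T},\qquad
H=\tfrac12\varepsilon^2\boldsymbol e_1\boldsymbol e_1^{\mathrm T}+t(\boldsymbol e_1\boldsymbol e_2^{\mathrm T}-\boldsymbol e_2\boldsymbol e_1^{\mathrm T}),\qquad t:=mL\varepsilon^2.$$

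With $s=1-\varepsilon^2/2$, the columns of $X^{(1)}$ are

$$\boldsymbol x_1=s\boldsymbol e_1+t\boldsymbol e_2-\tfrac12\varepsilon^3\boldsymbol e_3,\qquad
\boldsymbol x_2=-t\boldsymbol e_1+\boldsymbol e_2-\varepsilon t\boldsymbol e_3,\qquad
\boldsymbol x_j=\boldsymbol e_j\quad(j\ge3). \tag{32}$$

The linear system for $\boldsymbol c=\boldsymbol c^{(2)}$ reduces to $c_j=0$ for $j\ge3$ and

$$\begin{bmatrix}s^2+t^2&2st+t^2/m\\1+t^2&1/m-2t\end{bmatrix}
\begin{bmatrix}c_1\\c_2\end{bmatrix}
=\begin{bmatrix}t^2-\varepsilon^6L/4\\-t^2\big(1+\varepsilon^2(L+1)\big)\end{bmatrix}. \tag{33}$$

The determinant is positive at $\varepsilon=0$. It is negative at $\bar\varepsilon:=1/(m\sqrt{2L})$, because there $t=1/(2m)$ and $s>0$, as $\bar\varepsilon^2\le2/3$. Let $\hat\varepsilon\in(0,\bar\varepsilon)$ be its smallest positive zero.

At $\hat\varepsilon$, the range of the matrix in (33) is spanned by its first column, whose entries are both positive. On the right-hand side, the first entry equals $\hat\varepsilon^4L(m^2L-\hat\varepsilon^2/4)>0$, and the second is negative. The system is therefore inconsistent at $\hat\varepsilon$. It follows that $\|\boldsymbol c^{(2)}\|\to\infty$ as $\varepsilon\uparrow\hat\varepsilon$.

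In this limit $X^{(1)}$ tends to a nonsingular matrix, since $\det X^{(1)}=s+t^2$. As $B$ is injective, the norm of $X^{(1)\mathrm T}B(\boldsymbol c^{(2)})X^{(1)}$ tends to infinity. This symmetric matrix vanishes outside its leading $2\times2$ block, and its diagonal is bounded by (33). Hence $|[S]_{12}|\to\infty$ in the second step, so that $|[\widetilde F]_{12}|\to\infty$ and $\|X^{(2)}\|\to\infty$. Lemma 7 thus applies for some $\varepsilon<\hat\varepsilon$. By (30) and (31),

$$\|F^{(0)}\|=\varepsilon<\frac{\sqrt2}{m\sqrt{1+\kappa}}\le\frac{2\sqrt6}{(1+\mu_0)\sqrt{1+\kappa}},$$

and $2\sqrt6<5$.

If there are exactly two distinct targets, then $\kappa=1$. Take $X^{(0)}$ to be the matrix (32) with $\varepsilon=0$ and a free parameter $t>0$. Then $Y^{(0)}=I$ and $\|F^{(0)}\|=t$. The first step leads to (33) with right-hand side $(t^2,-t^2)^{\mathrm T}$, and the determinant changes sign for $t\in(0,1/(2m))$. The argument above gives $\|X^{(1)}\|>\sqrt5$ for some $t<1/(2m)$, which satisfies the required bound by (31). □

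The same example shows why a change of norm was needed. With at least three distinct targets, every $Y\in\mathcal Y$ has $[Y]_{12}=0$, so (30)–(32) give

$$\|F^{(1)}\|\ge mL\varepsilon^2\ge\tfrac1{14}(1+\mu_0)(1+\kappa)\|F^{(0)}\|^2.$$

The one-step constant in (26) therefore has optimal order. Moreover, if $\varepsilon$ equals the radius (4), then $\|F^{(1)}\|/\|F^{(0)}\|\ge\sqrt{1+\kappa}/112$, although the iteration converges by Theorem 1.

The last theorem shows that the square root is not a feature of specially chosen coefficient matrices.

**Theorem 3.** *Consider any problem (1) with a solution $\boldsymbol c^*$ and targets that are not all equal. Let $Y\in\mathcal Y$, and suppose that $\mu_0:=\mu(Y)$ satisfies $\sqrt{1+\kappa}\ge13(1+\mu_0)^2$. Then there is $X^{(0)}$ such that*

$$Y^{(0)}=Y,\qquad\|F^{(0)}\|<\frac5{\sqrt{1+\kappa}},$$

*and Algorithm 1 fails near $X^{(0)}$.*

*Proof.* Since $\kappa>1$, there are at least three distinct targets, and we may assume (29) and (30). Put

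$$\varepsilon=\frac3{\sqrt{1+\kappa}},\qquad F_\pm=\varepsilon\boldsymbol e_3(\boldsymbol e_1\pm\boldsymbol e_2)^{\mathrm T},\qquad X_\pm=Y(I+F_\pm).$$

As $\mathcal PF_\pm=0$, the nearest element of $\mathcal Y$ is $Y$ for both signs. Also, $\|F_\pm\|=\sqrt2\,\varepsilon<5/\sqrt{1+\kappa}$. We show that one of $X_\pm$ has the required property.

The matrix

$$F_\pm^{\mathrm T}\mathcal DF_\pm=\varepsilon^2(\boldsymbol e_1\pm\boldsymbol e_2)\big(L\boldsymbol e_1\pm(L+1)\boldsymbol e_2\big)^{\mathrm T}$$

has $(1,2)$ entry $\pm\tau$, where $\tau:=\varepsilon^2(L+1)\ge9/2$. Its diagonal does not depend on the sign and has maximum norm $\tau$.

Each column of $X_\pm-Y$ has norm at most $\varepsilon\le3/52$. The hypothesis gives

$$\eta:=\varepsilon(2+\varepsilon)\le2.06\,\varepsilon\le\frac1{2(1+\mu_0)^2}.$$

By Lemma 5, both steps are defined. Let $\boldsymbol d_\pm$ and $W_\pm$ be as in Lemma 1. Then (10) and Lemma 5 give

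$$\eta\|B(\boldsymbol d_\pm)\|\le\frac{\eta\mu_0}{1-\eta\mu_0}\,\tau\le\theta:=\frac\tau{2(1+\mu_0)}.$$

By (18), every entry of $W_\pm-Y^{\mathrm T}B(\boldsymbol d_\pm)Y$ has modulus at most $\theta$. Since $\operatorname{dg}(W_+)=\operatorname{dg}(W_-)$ by (10), we obtain $\|J(Y)(\boldsymbol d_+-\boldsymbol d_-)\|_\infty\le2\theta$. Hence $\|B(\boldsymbol d_+-\boldsymbol d_-)\|\le2\mu_0\theta$, and

$$|[W_+-W_-]_{12}|\le2\mu_0\theta+2\theta=\tau.$$

By (11), $[\widetilde F_\pm]_{12}=\pm\tau+[W_\pm]_{12}$. These two numbers differ by at least $\tau$, so one of them has modulus at least $\tau/2\ge9/4>\sqrt5$. The first row of $F_\pm$ vanishes, and therefore

$$[Y^{\mathrm T}X_\pm^+]_{12}=[(I+F_\pm)(I-\widetilde F_\pm)]_{12}=-[\widetilde F_\pm]_{12}.$$

For one of the two signs, $\|X^+_\pm\|>\sqrt5$, and Lemma 7 completes the proof. □

## 6 Concluding remarks

For every nonconstant list of targets and every $\mu_0\ge2$, Theorems 1 and 2 place the worst-case convergence radius of Algorithm 1 between

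$$\frac1{8(1+\mu_0)\sqrt{1+\kappa}}\qquad\text{and}\qquad\frac5{(1+\mu_0)\sqrt{1+\kappa}}.$$

Up to this constant factor, the dimension and the multiplicities influence the radius only through $\mu_0$ and $\kappa$. Theorem 3 shows that the order $\kappa^{-1/2}$ holds in every family of problems in which $\kappa\to\infty$ while $\mu_0$ stays bounded.

As in [2], our results assume exact arithmetic, the existence of a solution, and a nonsingular Jacobian at $Y^{(0)}$. We have not determined the best constant in (4).
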